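# Count Prefixes, Not Tokens: A Short Proof of the Per-Token Bound for Admissible Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification round that accepts $\tau$ draft tokens accepts $\tau+1$ draft prefixes, counting the empty one. We use this count to reprove Dai's characterization of the speculative decoding complexity (SDC) of the admissible clipped-ratio class. If the horizon $T$ is at least the draft length $L$, every run accepts between $T$ and $2T$ prefixes in total. Linearity of expectation then gives $T/(\sigma^*+1)\le \mathrm{SDC}\le 2T/(\sigma_*+1)$, where $\sigma_*$ and $\sigma^*$ are the smallest and largest reachable per-token rates. This implies Dai's theorem with the constant $4$ lowered to $2$, without its positive-rate and exact-optimization hypotheses. The constants $1$ and $2$ are the best possible uniformly over $T\ge L$. The proof is self-contained, including the exactness of the decoder.

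## 1 Introduction

Why does the per-token rate plus one govern the number of verification rounds? Speculative decoding [Leviathan et al., 2023, Chen et al., 2023] spends one target call on a draft of $L$ tokens and keeps a prefix of the draft. Dai [2026] defines SDC as the infimum of the expected number of calls needed to sample $T$ tokens exactly, over decoders that obey a clipped-ratio condition called admissibility. We derive Dai's characterization of SDC from one deterministic count.

**The theorem.** Let $\bar\sigma$ be the per-token rate at the initial context. Let $\sigma_*$ and $\sigma^*$ be its extremes over reachable contexts, and put $H=(\sigma^*+1)/(\sigma_*+1)$. Assuming $T\ge L$, $\sigma_*>0$ and exact proposal optimization, Dai [2026, Thm. 3] proves

$$\frac1H\,\frac{T}{\bar\sigma+1}\;\le\;\mathrm{SDC}\;\le\;4H\,\frac{T}{\bar\sigma+1}. \tag{1}$$

Hence $\mathrm{SDC}=\Theta(T/(\bar\sigma+1))$ when $H=O(1)$.

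**Two things to count.** The original proof counts emitted tokens. A standard round of rate $\sigma$ emits $\sigma+\Pr(\tau<L)$ tokens on average, which is not the denominator in (1). That proof therefore bounds the mean above by $\sigma+1$ and below by $\max\{1,\sigma\}$. It passes each bound through Wald's identity, then loses two factors of $2$ in matching the results.

We count accepted prefixes. Their mean number in a standard round is exactly $\sigma+1$, and admissibility says precisely that no prefix is accepted more often than in a standard round. For $T\ge L$, their total $K$ satisfies

$$T\le K\le 2T\qquad\text{on every run.}$$

Both sides of the theorem come from taking the expectation of this line.

**Why this matters.** The argument needs no estimate of the mean emitted length, no stopped-sum lemma, and no separate treatment of rates below $1$. It also proves more. For the admissible class and $T\ge L$, inequality (1) holds with $2$ in place of $4$ and with no further hypothesis (Theorem 1). No smaller absolute constant works (Proposition 1).

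**Comparison with earlier work.** The model and the characterization are Dai's. The events we count are a version of the occupancy states of Zhao and Cai [2026], and our exactness lemma is the classical argument. Section 6 gives the details.

**Outline.** Section 2 states the model. Section 3 counts prefixes, section 4 averages the count, and section 5 shows that the constants are sharp. Section 6 compares proofs. Appendices A and B contain the whole proof of the theorem, and Appendix C proves sharpness.

## 2 Preliminaries

We use the model of Dai [2026] with shorter notation. We write $vz$ for concatenation, $\varnothing$ for the empty string, and $a_+=\max\{a,0\}$.

**Target.** Fix a finite alphabet $\Sigma$, a model $M$, a context $u$, and positive integers $T,L,B$. Let $p(\cdot\mid v)$ be the next-token law of $M$ after $uv$, and let $P(v)=\prod_{t\le|v|}p(v_t\mid v_{<t})$. These laws may be arbitrary, so fixed-precision Transformers are covered. A string $v$ is *reachable* if $|v|<T$ and $P(v)>0$.

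**Proposals.** Fix a nonempty finite family $\mathcal Q$ of laws on $\Sigma^L$, and let $\mathcal Q_B$ consist of the mixtures of $B$ of its members. For $Q\in\mathcal Q_B$, let $Q(z)$ be the probability that a draft begins with $z$. When $|z|<L$ and $Q(z)>0$, put $Q(x\mid z)=Q(zx)/Q(z)$.

**Per-token rates.** For $|z|\le L$, define

$$w_{v,Q}(z)=Q(z)\prod_{s=1}^{|z|}\min\Big\{1,\frac{p(z_s\mid vz_{<s})}{Q(z_s\mid z_{<s})}\Big\}, \tag{2}$$

with value $0$ if $Q(z)=0$. The *per-token rate* $\sigma(v,Q)$ is the sum of these weights over nonempty $z$. This is Dai's $\sigma_L(P_M^{uv,L},Q)$ with the expectation written out. Since $w_{v,Q}(\varnothing)=1$,

$$\sum_{|z|\le L}w_{v,Q}(z)=\sigma(v,Q)+1. \tag{3}$$

Put $\sigma(v)=\sup_{Q\in\mathcal Q_B}\sigma(v,Q)$ and $\bar\sigma=\sigma(\varnothing)$. Let $\sigma_*$ and $\sigma^*$ be the minimum and maximum of $\sigma(v)$ over reachable $v$.

**Rounds and decoders.** A round *starts at* the string $v$ emitted so far. It selects $Q\in\mathcal Q_B$, possibly using the whole history, draws $\tilde y\sim Q$, and chooses $\tau\in\{0,\dots,L\}$. It emits $\tilde y_{1:\tau}$. If $\tau=L$, the round is *full* and emits nothing else. Otherwise it emits one more token, drawn from the residual law proportional to

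$$\big(p(\cdot\mid v\tilde y_{1:\tau})-Q(\cdot\mid\tilde y_{1:\tau})\big)_+.$$

We say that the round *accepts* each prefix of $\tilde y_{1:\tau}$, including $\varnothing$.

A decoder runs rounds until at least $T$ tokens have been emitted, and outputs the first $T$. Let $N$ be the number of rounds and $\tau_r$ the value of $\tau$ in round $r$. The decoder is *exact* if it outputs each $y\in\Sigma^T$ with probability $P(y)$.

**Definition 1 (Admissibility and SDC).** A decoder is *admissible* if every round, conditionally on the earlier rounds and on its selected proposal $Q$, satisfies

$$\Pr(\text{the round accepts }z)\le w_{v,Q}(z)\qquad\text{for all }|z|\le L, \tag{4}$$

where $v$ is its starting string. The complexity $\mathrm{SDC}=\mathrm{SDC}^{\mathcal Q}_{B,L}(M;u,T)$ is the infimum of $\mathbb E[N]$ over exact admissible decoders.

Condition (4) is that of Dai [2026, Def. 2] with both sides multiplied by $Q(z)$. It is automatic when $z=\varnothing$ or $Q(z)=0$, so the two classes coincide.

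**The standard decoder.** TokenVerify tests the draft tokens in order, using independent coins that are also independent of the draft. Test $s$ passes with probability equal to the $s$-th clipped ratio in (2), evaluated on the draft. The number of passes before the first failure is $\tau$. Thus (4) holds with equality.

An *iterated Leviathan decoder* fixes a proposal $Q_v\in\mathcal Q_B$ for each $|v|<T$. At $v$ it runs TokenVerify with $Q_v$ and fresh randomness. It is *$\varepsilon$-optimal* if $\sigma(v,Q_v)\ge\sigma(v)-\varepsilon$ for all reachable $v$. Such a decoder exists for every $\varepsilon>0$, and exact optimization is the case $\varepsilon=0$.

## 3 Prefixes Track the Horizon: Why $T\le K\le 2T$

**Definition 2 (Prefix events).** For $|v|<T$ and $|z|\le L$, let $A_{v,z}$ be the event that some round starts at $v$ and accepts $z$. Write $A_v=A_{v,\varnothing}$ for the event that some round starts at $v$. Let $K$ be the number of events $A_{v,z}$ that occur.

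**Lemma 1 (Prefix count).** *On every run of every decoder, exactly $N$ of the events $A_v$ occur, and $K=\sum_{r=1}^N(\tau_r+1)\ge T$. If $T\ge L$, then $K\le 2T$.*

*Proof sketch.* A round accepts as many prefixes as it emits tokens, and one more if it is full. Before the last round there are at most $T-1$ tokens and at most $T-L$ full rounds. The last round adds at most $L+1$. See Appendix A. □

The same events record which round emits each token, and this gives exactness.

**Lemma 2 (Exactness).** *Every iterated Leviathan decoder is exact.*

*Proof sketch.* Given $A_{v,z}$ with $|z|<L$, the token after $vz$ has law $\min\{p,q\}+(p-q)_+=p$, where $p$ and $q$ are the current target and proposal conditionals. See Appendix A. □

## 4 One Average, Both Bounds

**Theorem 1 (Per-token SDC with sharp constants).** *For every target, every proposal family, and all $T\ge L$, the complexity of the admissible class satisfies*

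$$\frac{T}{\sigma^*+1}\;\le\;\mathrm{SDC}\;\le\;\frac{2T}{\sigma_*+1}. \tag{5}$$

*Consequently, with $H=(\sigma^*+1)/(\sigma_*+1)$,*

$$\frac1H\,\frac{T}{\bar\sigma+1}\;\le\;\mathrm{SDC}\;\le\;2H\,\frac{T}{\bar\sigma+1}. \tag{6}$$

*If $H$ is uniformly bounded, then $\mathrm{SDC}=\Theta(T/(\bar\sigma+1))$, with constants depending only on that bound.*

*Proof sketch.* Group the $K$ accepted prefixes by the starting string of their round. By (3) and (4), a group has mean size at most $\sigma^*+1$. For an $\varepsilon$-optimal iterated Leviathan decoder, it has mean size at least $\sigma_*+1-\varepsilon$. Now use $T\le K\le 2T$. See Appendix B. □

The same average recovers the two auxiliary bounds of Dai [2026, Thms. 1 and 2], although Theorem 1 does not rely on them.

**Corollary 1 (All horizons).** *For all $T,L\ge1$, $\mathrm{SDC}\ge T/(\sigma^*+1)$. For $\varepsilon\ge0$, every $\varepsilon$-optimal iterated Leviathan decoder satisfies*

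$$\mathrm{SDC}\le\mathbb E[N]\le\frac{T+L-1}{\max\{1,\sigma_*-\varepsilon\}}.$$

## 5 Same Instance, Two Horizons, Sharp Constants

**Proposition 1 (Sharpness).** *For each $L\ge2$, there are a binary target and a single proposal such that, for every $T$, $\sigma_*=\sigma^*=L-1$ and $\mathrm{SDC}=\lceil T/L\rceil$. Hence neither absolute constant in (5) or (6) can be improved uniformly over $T\ge L$, even with $\sigma_*>0$ and exact optimization.*

*Proof sketch.* Let the target emit only zeros and let the draft be $0^{L-1}1$. Take $T=L$ for the lower constant. Take $T=L+1$ and $L\to\infty$ for the upper one. See Appendix C. □

## 6 Discussion

**Comparison with the original proof.** Dai's is the only earlier proof of (1) that we know. The table shows what becomes of each of its steps.

| Step in Dai [2026] | In this proof |
|---|---|
| Mean accepted and emitted lengths (Lemma 1) | Sum (4) over $z$; the mean emitted length is never used |
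| Wald's identity over the round filtration (Lemma 2), applied twice | One finite sum of indicators |
| Reachability of emitted prefixes (Lemma 6) | The inequality $\Pr(A_v)\le P(v)$ |
| Exactness across rounds (Lemma 7) | Kept as Lemma 2 |
| The fallback rate $\max\{1,\sigma_*-\varepsilon_b\}$ (Theorem 2) | Not needed |
| Overshoot and two factor-$2$ conversions (Theorems 2 and 3) | The count $K\le2T$ |

The saving comes from the choice of what to count. Our averaging step is an elementary form of the exchange of sums behind the identity of Wald [1944], and we claim no new probabilistic principle. The two dropped hypotheses could also be removed from the original argument with little effort. The main gain in the statement is the sharp constant.

**Relation to exactness results.** The one-token identity in Lemma 2 is due to Leviathan et al. [2023] and Chen et al. [2023]. Sequence-level versions appear in Yin et al. [2024, Thm. 1] and, with adaptive proposals, in Hou et al. [2025, Prop. 3.1] and Dai [2026, Lemma 7]. The quantity $\tau+1$ is also familiar: it is the yield of the original algorithm, which appends a bonus token to a full round. Lemma 1 shows that crediting this token without emitting it keeps the total within $2T$.

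**Relation to occupancy formulas.** Yin et al. [2024] compute expected rejections by summing indicators over positions. Zhao and Cai [2026, Props. 1 and 2] track the start of the current round together with the current position, and express round counts as sums of occupancies. Our events $A_{v,z}$ record the same information along with the tokens. Their propositions are exact formulas for standard verification with a given drafter. We bound the total occupancy on every run and apply the bound to all admissible decoders.

**Comparison with renewal theory.** For i.i.d. positive steps $X$, the renewal function at $t$ lies between $t/m(t)$ and $2t/m(t)$, where $m(t)=\mathbb E\min\{X,t\}$ [Erickson, 1973]. Inequality (5) has the same shape. We do not use that result, and our rounds need be neither independent nor identically distributed.

**Limitations.** Like the original theorem, ours concerns the admissible class, and its uniform $\Theta$ form needs $T\ge L$ and bounded $H$. We do not revisit Dai's separate results on path overlap, KL profiles or Transformer constructions. Proposition 1 concerns the absolute constants and makes no claim about the dependence on $H$.

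## References

C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

S. Dai. Speculative decoding is per-token, not path. In *Neural Information Processing Systems*, 2026.

K. B. Erickson. The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185:371–381, 1973.

Y. Hou, F. Zhang, C. Du, X. Zhang, J. Pan, T. Pang, C. Du, V. Y. F. Tan, and Z. Yang. BanditSpec: Adaptive speculative decoding via bandit algorithms. In *International Conference on Machine Learning*, 2025. arXiv:2505.15141.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. In *International Conference on Machine Learning*, 2023.

A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.

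M. Yin, M. Chen, K. Huang, and M. Wang. A theoretical perspective for speculative decoding algorithm. In *Neural Information Processing Systems*, 2024. arXiv:2411.00841.

Y. Zhao and C. Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

## A Proofs for section 3: prefix count and exactness

*Proof of Lemma 1.* Each round emits at least one token, so different rounds start at different strings. Hence exactly $N$ events $A_v$ occur, and round $r$ accounts for exactly $\tau_r+1$ events $A_{v,z}$. This number equals the number of tokens the round emits, plus one if the round is full. Thus $K\ge T$.

Let $T\ge L$. The first $N-1$ rounds emit at most $T-1$ tokens. The full rounds among them end at distinct positions in $\{L,\dots,T-1\}$, so there are at most $T-L$ of these. The last round contributes at most $L+1$. Therefore

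$$K\le(T-1)+(T-L)+(L+1)=2T. \qquad\square$$

*Proof of Lemma 2.* Let $E_y$ be the event that the output begins with $y$, and fix $y$ with $|y|<T$. Splitting $E_y$ according to the start $v$ of the round that emits token $|y|+1$ partitions it into the events $A_{v,z}$ with $vz=y$ and $|z|<L$.

Condition on one such event of positive probability. It involves only the earlier rounds and the first $|z|$ draft tokens and coins of the current round. The next draft token therefore has law $q=Q_v(\cdot\mid z)$, and its coin is fresh.

Write $p=p(\cdot\mid y)$. A token $x$ is drafted and passes its test with probability $\min\{p(x),q(x)\}$. The test fails with probability

$$1-\sum_x\min\{p(x),q(x)\}=\sum_x(p(x)-q(x))_+,$$

which is the normalizing constant of the residual law. If it is zero, no residual is drawn. In either case the next emitted token is $x$ with probability

$$\min\{p(x),q(x)\}+(p(x)-q(x))_+=p(x).$$

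Summing over the partition gives $\Pr(E_{yx})=\Pr(E_y)\,p(x\mid y)$. Since $\Pr(E_\varnothing)=1$, we obtain $\Pr(E_y)=P(y)$ for all $|y|\le T$. □

## B Proofs for section 4: the SDC bounds

*Proof of Theorem 1.* Take any exact admissible decoder, and let $v$ range over the finitely many strings with $\Pr(A_v)>0$. Each is reachable: on $A_v$ the output begins with $v$, so $\Pr(A_v)\le P(v)$. By Lemma 1 and linearity of expectation,

$$\mathbb E[N]=\sum_v\Pr(A_v),\qquad \mathbb E[K]=\sum_v\Pr(A_v)\,c_v,\qquad\text{where } c_v=\sum_{|z|\le L}\Pr(A_{v,z}\mid A_v). \tag{7}$$

For any history leading to a round at $v$ and any selected proposal $Q$, (4) and (3) show that the round's acceptance probabilities sum to at most $\sigma(v,Q)+1\le\sigma^*+1$. Averaging over these histories and proposals gives $c_v\le\sigma^*+1$. Hence

$$T\le\mathbb E[K]\le(\sigma^*+1)\,\mathbb E[N].$$

Now take an $\varepsilon$-optimal iterated Leviathan decoder with $0<\varepsilon<1$. It is exact by Lemma 2 and has equality in (4), so $c_v=\sigma(v,Q_v)+1\ge\sigma_*+1-\varepsilon$. Hence

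$$(\sigma_*+1-\varepsilon)\,\mathbb E[N]\le\mathbb E[K]\le2T. \tag{8}$$

Taking the infimum over decoders and letting $\varepsilon\to0$ proves (5).

The empty string is reachable, so $\sigma_*\le\bar\sigma\le\sigma^*$. Thus $\sigma^*+1\le H(\bar\sigma+1)$ and $\bar\sigma+1\le H(\sigma_*+1)$, and (5) implies (6). □

*Proof of Corollary 1.* The proof of (5) used $T\ge L$ only for $K\le2T$. So the lower bound holds for all $T$, as does the first inequality of (8), for any $\varepsilon\ge0$. Subtracting $\mathbb E[N]$ from the latter gives

$$(\sigma_*-\varepsilon)\,\mathbb E[N]\le\mathbb E\Big[\sum_{r=1}^N\tau_r\Big]\le T+L-1,$$

because a run emits at most $T+L-1$ tokens. Combine this with $N\le T$. □

## C Proofs for section 5: sharpness

*Proof of Proposition 1.* Let $\Sigma=\{0,1\}$, let $p(0\mid v)=1$ for all $v$, and let the only proposal $Q$ be the point mass on $0^{L-1}1$. Then $w_{v,Q}(z)=1$ for $z=0^t$ with $0\le t<L$, and all other weights vanish. So $\sigma(v)=L-1$ for every $v$, and $H=1$.

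TokenVerify accepts $L-1$ zeros, rejects the final $1$, and emits the residual token $0$. It therefore emits $L$ tokens per round. No round can emit more, so $\mathrm{SDC}=\lceil T/L\rceil$.

The ratio of SDC to $T/(\bar\sigma+1)=T/L$ equals $1$ at $T=L$. At $T=L+1$ it equals $2L/(L+1)$, which tends to $2$ as $L\to\infty$. □
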